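# Semidefinite Registration of Large Planar Networks Beyond Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Registration-based localization assembles a network from $M$ overlapping patches by solving a semidefinite relaxation. We study what this relaxation computes when the noise is small but the network is arbitrarily large. We consider anchorless planar networks of bounded degree that fill a square and are uniformly locally affinely rigid. For nondegenerate Gaussian noise of level $\sigma$, with $CM^{-1/2}\le\sigma\le\sigma_0$, we prove that the expected relaxation gap has order exactly $\sigma^4M$. The relative gap is thus of order $\sigma^2$, whatever the size of the network. In the same range, the relative frames of nearby patches agree with linearized least squares up to $O(\sigma^2)$ in root mean square, and the solution is globally consistent if $\sigma^4M\to0$. Global accuracy at all sizes fails for general noise: on a grid network, an arbitrarily small periodic distortion makes the solution lose one coordinate axis. If the handedness of the patches is known, the Hermitian relaxation has an error bound independent of $M$ for arbitrary noise.

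**Index Terms.** Sensor networks, registration, semidefinite programming, relaxation gap, stability, rigidity.

## I. Introduction

A large sensor network can be localized by splitting it into small overlapping patches, localizing each patch in its own coordinates, and registering the results. Sanyal, Jaiswal and Chaudhury [1] carry this out with cliques and classical multidimensional scaling (cMDS). Let $x_{k,i}\in\mathbb R^2$ be the position of node $k$ in patch $\mathcal C_i$. Without anchors, the registration problem is

$$\mathrm{OPT}=\min_{x_k,\,t_i\in\mathbb R^2,\ O_i\in\mathbb O(2)}\ \sum_{i=1}^M\sum_{k\in\mathcal C_i}|x_k-O_ix_{k,i}-t_i|^2. \tag{1}$$

After eliminating $x_k$ and $t_i$, the cost is a linear function $\operatorname{Tr}(\mathbf CG)$ of the matrix $G$ with blocks $G_{ij}=O_i^\top O_j$. The relaxation of Chaudhury, Khoo and Singer [2], which is used in [1], is

$$\mathrm{SDP}=\min\{\operatorname{Tr}(\mathbf CG):\ G\succeq0,\ G_{ii}=I\}. \tag{2}$$

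The experiments in [1] suggest that this approach scales without losing accuracy. That paper leaves open how rigidity affects the tightness and stability of (2). We study this question in the regime relevant to scalability, where the noise need not decrease as the network grows.

### A. Semidefinite Relaxations

Uniqueness for clean data was characterized in [3]. Exact and stable recovery by (2) was proved in [2] under affine rigidity [4], with a stability constant that depends on the network. Tightness below an instance-dependent noise level was proved for registration in [5] and for pose graphs in [6]; see [7] for recent spectral conditions. Strong tightness results are available when every patch contains every node [8]. None of these results controls a spatial network at fixed noise as $M\to\infty$. The approximation ratio in [9] applies at every size, but it concerns the maximization form of the problem and allows an additive error of order $M$.

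We regard a feasible point of (2) as an elastic sheet that may bend into extra dimensions. The buckling of sheets with a perturbed metric has been studied in physics [10], [11], and that work motivates our approach. We use classical tools of elasticity, namely Korn's inequality, the Airy stress function, and Bloch waves as in [12]. The Hermitian relaxation comes from planar pose-graph optimization [13]. Our bound for it quantifies a special case of Calabi's rigidity theorem [14], following the scheme of Friesecke, James and Müller [15].

### B. Contributions

All results concern anchorless planar networks satisfying Assumption II.1.

(i) For small nondegenerate Gaussian noise with $\sigma^2M$ large, we show that the expected gap $\mathrm{OPT}-\mathrm{SDP}$ has order $\sigma^4M$. The expected optimum has order $\sigma^2M$, so (2) certifies optimality to relative accuracy $\Theta(\sigma^2)$ at every such size. The network need not be periodic, and the noise model includes range errors passed through cMDS.

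(ii) In the same regime, we show that the solution of (2) agrees with linearized least squares up to $O(\sigma^2s)$ over distances $s$. This gives consistency for $\sigma\ll M^{-1/4}$, far beyond the loss of tightness.

(iii) We show by an example with deterministic noise that (2) has no size-independent stability bound. We prove such a bound for the Hermitian relaxation, which requires the handedness of the patches.

### C. Organization

Section II states the model and the theorems. Section III studies self-stresses. The upper and lower bounds for random noise are proved in Sections IV and V. Section VI treats deterministic noise, with one spectral computation deferred to Section VIII.

## II. The Registration Problem

Eliminate a node $x_k$ that lies in $m_k$ patches. It contributes $m_k^{-1}\sum_{i<j}|O_ix_{k,i}+t_i-O_jx_{k,j}-t_j|^2$ to (1). The cost therefore has the form

$$\mathcal E(Y)=\sum_e|R_e(Y)|^2,\qquad R_e(Y)=\alpha_e(t_i-t_j)+O_ia_e-O_jb_e .$$

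Here $e$ runs over *links*, and $i,j$ always denote the two patches joined by $e$. The pose-graph cost of [6] also has this form, with $\alpha_e=0$ in the rotation terms.

A *placement* in $\mathbb R^m$ is a family $Y=(t_i,O_i)$ with $t_i\in\mathbb R^m$, $O_i\in\mathbb R^{m\times2}$ and $O_i^\top O_i=I$. Then $\mathrm{OPT}$ is the minimum of $\mathcal E$ for $m=2$, and $\mathrm{SDP}$ is the minimum over all $m$.

A change of local coordinates only relabels the variables. We may thus take the true placement to be $(c_i,I)$. The clean data $\bar a_e,\bar b_e$ satisfy $\alpha_e(c_i-c_j)+\bar a_e-\bar b_e=0$. We locate patch $i$ at $c_i$, and link $e$ at $c_e:=c_i$. For a *field* $u=(h_i,V_i)$ with $h_i\in\mathbb R^m$ and $V_i\in\mathbb R^{m\times2}$, put

$$(Bu)_e=\alpha_e(h_i-h_j)+V_i\bar a_e-V_j\bar b_e .$$

Fix a constant $\Delta$, and let $\Omega=[0,L]^2$ with $L$ an integer.

**Assumption II.1 (Regular network).** The points $c_i$ lie in $\Omega$, and each unit cell contains between $1$ and $\Delta$ of them. Each patch belongs to at most $\Delta$ links. On every link, $|c_i-c_j|,|\alpha_e|,|\bar a_e|,|\bar b_e|\le\Delta$. Whenever $|c_k-c_l|\le3$, every field satisfies

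$$|V_k-V_l|^2+|h_l-h_k-V_k(c_l-c_k)|^2\le\Delta\sum_{|c_e-c_k|\le\Delta}|(Bu)_e|^2. \tag{3}$$

In particular, $M\asymp L^2$. Inequality (3) is a uniform local form of affine rigidity. It holds if nearby patches are joined by chains of bounded length, in which consecutive patches share a triangle of area bounded below.

**Assumption II.2 (Random noise).** Let $g$ be a standard Gaussian vector whose coordinates are located in $\Omega$, at most $\Delta$ per unit cell. Let $g_e$ collect the coordinates within distance $\Delta$ of $c_e$. Then

$$(a_e-\bar a_e,\ b_e-\bar b_e)=\Phi_e(\sigma g_e),$$

where $|\Phi_e(x)|\le\Delta|x|$ for all $x$, and $\Phi_e$ has $C^2$ norm at most $\Delta$ on $|x|\le1/\Delta$.

Write $\sigma Fg$ for the linear part of $\big((a_e-\bar a_e)-(b_e-\bar b_e)\big)_e$. Let $J$ be the rotation by $\pi/2$. A *motion* is a field $(h_i,\theta_iJ)$ with $m=2$. For the lower bound, we need the noise to be able to imitate a uniform strain.

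**Assumption II.3 (Nondegeneracy).** For every symmetric $2\times2$ matrix $A$ with $|A|\le1$, there are a vector $g^A$ and a motion $u^A$, with entries bounded by $\Delta$, such that $(Fg^A)_e=A(\bar a_e-\bar b_e)+(Bu^A)_e$ for all $e$.

Independent Gaussian errors in the patch coordinates satisfy both assumptions, with $g^A_{k,i}=A\bar x_{k,i}$ and $u^A=0$.

So does the multiplicative range noise of [1] followed by cMDS, if the cliques have bounded size and each contains a triangle of area bounded below. Indeed, the output of cMDS, aligned with the true patch, is smooth near zero noise and grows at most linearly. For $g^A$, take the first-order relative changes of the ranges under the strain $A$. Then cMDS reproduces the strained patch up to a rigid motion.

Let $u^1=(h^1,\theta^1J)$ be the motion that minimizes $\|Bu+\sigma Fg\|$ subject to $\sum h^1_i=0$ and $\sum\theta_i^1=0$. The *linearized least-squares estimate* is

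$$Y^1=(t_i^1,O_i^1)=(c_i+h_i^1,\ e^{\theta_i^1J}).$$

It is linearized at the ground truth and serves as a benchmark. Its Gram matrix $G^1$ satisfies $\mathbb E|G^1_{ij}-I|^2\le C\sigma^2$, as we shall see in Section IV.

**Theorem II.4 (Stability).** *Under Assumptions II.1 and II.2, there are $\sigma_0,C>0$, depending only on $\Delta$, such that for $1/L\le\sigma\le\sigma_0$,*

$$\mathbb E[\mathrm{OPT}-\mathrm{SDP}]\le C\sigma^4M .$$

*Moreover, for $1\le s\le2L$, with the maximum taken over all solutions $G$ of (2),*

$$\mathbb E\ \max_G\ \operatorname*{average}_{|c_i-c_j|\le s}|G_{ij}-G^1_{ij}|^2\le C\sigma^4s^2 .$$

Taking $s=2L$ bounds the mean squared error of $G$ by $C(\sigma^2+\sigma^4M)$.

**Theorem II.5 (Matching lower bound).** *Suppose Assumptions II.1–II.3 hold, and let $0<\delta<1$. There are $\sigma_0,c,C>0$, depending only on $\Delta$ and $\delta$, such that for $C/L\le\sigma\le\sigma_0$,*

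$$\mathbb P\big(\mathrm{OPT}-\mathrm{SDP}\ge c\sigma^4M\big)\ge1-\delta,\qquad c\sigma^2M\le\mathbb E\,\mathrm{OPT}\le C\sigma^2M .$$

The *grid network* has one patch for each $x\in\{0,\dots,L-1\}^2$, at $c_x=x+(\frac12,\frac12)$. Patches $x$ and $y=x+e_a$ share four nodes that lie in no other patch. These nodes form a square of circumradius $\sqrt2$ centered at $c_y$. The network is regular, and its clean cost is twice

$$\sum_{x,a}|t_{x+e_a}-t_x-O_xe_a|^2+|O_{x+e_a}-O_x|^2. \tag{4}$$

**Theorem II.6 (Collapse).** *For every $\eta\in(0,1)$ there are symmetric matrices $P_x$, periodic in $x_1$ and independent of $x_2$ and $L$, with $|P_x-I|\le\eta$ and the following property. Multiply the coordinates in patch $x$ of the grid network by $P_x$. Then, as $L\to\infty$, every solution of (2) satisfies*

$$\frac1{M^2}\sum_{x,y}e_2^\top G_{xy}\,e_2\le\eta^2+o(1).$$

*For the ground truth, this average equals $1$.*

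If the local coordinate systems have a common handedness, we can identify $\mathbb R^2$ with $\mathbb C$. The *Hermitian relaxation* minimizes $\mathcal E$ over placements in $\mathbb C^m$ with $O_iz=z\,o_i$ and $|o_i|=1$. It is a semidefinite program in the entries $\langle o_i,o_j\rangle$, whose true values are $1$.

**Theorem II.7 (Size-independent accuracy).** *Suppose Assumption II.1 holds, the patches have a common handedness, and $\sum_e(|a_e-\bar a_e|^2+|b_e-\bar b_e|^2)\le\eta^2M$ with $\eta\le1$. Then every solution of the Hermitian relaxation satisfies*

$$\frac1{M^2}\sum_{i,j}|\langle o_i,o_j\rangle-1|^2\le C(\Delta)\,\eta .$$

## III. Self-Stresses

Constants in $\lesssim$ and $\asymp$ depend only on $\Delta$. A *box of size $s$* is a rectangle of unit cells in $\Omega$ whose sides are comparable to $s$. We write $Q^+$ for a box $Q$ enlarged within $\Omega$ by a constant margin. The margin may grow from one estimate to the next, a bounded number of times. The norm $\|\cdot\|_{p,Q}$ is the $\ell^p$ norm over patches or links in $Q$; we omit $p=2$ and $Q=\Omega$. Put $|\nabla V|_k=\max_{|c_l-c_k|\le3}|V_l-V_k|$.

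Fix a smooth partition of unity $(\psi_k)$ on $[-1,L+1]^2$, with bounded derivatives and with $\psi_k$ supported within a bounded distance of $c_k$. The *interpolant* of a field is

$$\tilde u(z)=\sum_k\psi_k(z)\big(h_k+V_k(z-c_k)\big).$$

By chaining, (3) extends to patches at any bounded distance. Hence, for $z$ within a bounded distance of $c_k$,

$$|\nabla\tilde u(z)-V_k|+|\nabla^2\tilde u(z)|\lesssim\Big(\sum_{|c_e-c_k|\lesssim1}|(Bu)_e|^2\Big)^{1/2}. \tag{5}$$

**Proposition III.1.** *Let $Q$ have size $s$, and let $u=(h,V)$ be a field with $V$ of mean zero on $Q$. Then*

$$s^{-1}\|V\|_{Q^+}+s^{-1/2}\|V\|_{4,Q^+}\lesssim\|\nabla V\|_{Q^+},\qquad\|V\|_{Q^+}\lesssim\|V\|_Q+\|\nabla V\|_{Q^+}.$$

*If $m=2$, then also $\|V\|_Q\lesssim\|Bu\|_{Q^+}+\|\operatorname{sym}V\|_Q$.*

*Proof.* The first estimate is the discrete Poincaré–Sobolev inequality, whose constants do not depend on $m$. The second follows by joining each patch of $Q^+$ to $Q$ by a path of bounded length. For the third, apply Korn's inequality to $\tilde u$ on $Q$. By (5), this bounds $\|V-S\|_Q$ for some constant skew matrix $S$. The mean-zero condition then bounds $s|S|$. ∎

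A *self-stress* is a family $\rho_e\in\mathbb R^2$ with $\langle\rho,Bu\rangle=0$ for every motion $u$. We first show that self-stresses can be localized at any scale, at a cost of about one degree of freedom per box.

**Proposition III.2 (Localization).** *For $1\le s\le L$, there are boxes $Q_b$ of size $s$ and bounded overlap such that every self-stress splits linearly as $\rho=\sum_b\rho_b+\rho'$. Each $\rho_b$ is a self-stress supported in $Q_b$, with $\|\rho_b\|\lesssim\|\rho\|$. The map $\rho\mapsto\rho'$ has squared Hilbert–Schmidt norm $\lesssim M/s^2$.*

*Proof.* A function $\chi$ on $\Omega$ acts on fields and on link vectors by multiplication. For a motion $u$,

$$([\chi,B]u)_e:=(\chi Bu-B(\chi u))_e=(\chi(c_j)-\chi(c_i))(\alpha_eh_j+\theta_jJ\bar b_e). \tag{6}$$

Take a partition of unity $(\chi_b)$ at scale $s$, with Lipschitz constants $\lesssim1/s$. Let $S_b$ be a box of size $s$ that contains both ends of every link meeting the support of $\chi_b$. Put $Q_b=S_b^+$.

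Subtract a global infinitesimal rigid motion from $u$, so that the result $u^\circ$ has $h^\circ$ and $\theta^\circ$ of mean zero on $S_b$. Proposition III.1 and (3) give

$$\|\theta^\circ\|_{S_b}+\|\nabla h^\circ\|_{S_b}\lesssim\|Bu\|_{Q_b}.$$

Thus $K_b:(Bu)|_{Q_b}\mapsto[\chi_b,B]u^\circ$ is a well-defined linear map of bounded norm. Extend it by zero on the orthogonal complement of its domain.

For $n\lesssim s$, divide $S_b$ into $n^2$ boxes of size $s/n$. On a subspace of codimension at most $2n^2$, the field $h^\circ$ has mean zero on each of them. There, Poincaré's inequality and (6) bound the norm of $K_b$ by $C/n$. Also $\operatorname{rank}K_b\lesssim s^2$. Hence the $k$th singular value of $K_b$ is $\lesssim k^{-1/2}$, and its Schatten norm $\|K_b\|_{S_4}$ is bounded.

Put $K=\sum_bK_b^\top$. Splitting the boxes into boundedly many disjoint families gives $\|K\|\lesssim1$ and $\|K\|_{S_4}^4\lesssim M/s^2$.

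For a self-stress $\rho$, we have $\langle\chi_b\rho,Bu\rangle=\langle\rho,[\chi_b,B]u^\circ\rangle$. So $(\chi_b-K_b^\top)\rho$ is a self-stress supported in $Q_b$. Summing over $b$ shows that $K\rho$ is a self-stress too. Now take

$$\rho_b=(\chi_b-K_b^\top)(\rho+K\rho),\qquad\rho'=K^2\rho,$$

and use $\|K^2\|_{HS}\le\|K\|_{S_4}^2$. ∎

Write $\operatorname{cof}\nabla^2\varphi$ for the matrix with rows $(\varphi_{22},-\varphi_{12})$ and $(-\varphi_{12},\varphi_{11})$. For $\varphi\in C_c^\infty$, it integrates to zero against constants and symmetric gradients. Integration by parts also gives

$$\int\operatorname{cof}\nabla^2\varphi:\nabla f\otimes\nabla f=-2\int\varphi\det\nabla^2f. \tag{7}$$

**Proposition III.3 (Airy function).** *Let $\rho$ be a self-stress supported in a box $Q$. There is a smooth $\varphi$, linear in $\rho$, with $\|\nabla^2\varphi\|_{L^2}\lesssim\|\rho\|$. It is supported in a rectangle of $[-1,L+1]^2$ that exceeds $Q$ by a constant margin. For all symmetric matrices $A_k$ and every symmetric matrix field $\tilde A$,*

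$$\Big|\langle\rho,B(0,A)\rangle-\int\operatorname{cof}\nabla^2\varphi:\tilde A\Big|\lesssim\sum_e|\rho_e|\sup_{z,k}|\tilde A(z)-A_k|,$$

*where $z$ and $c_k$ range over a bounded neighborhood of $c_e$.*

*Proof.* A smooth vector field $w$ defines a motion $u[w]=(w(c_k),\operatorname{skew}\nabla w(c_k))$. By Taylor's formula, $(Bu[w])_e$ equals $\alpha_e\operatorname{sym}\nabla w(c_i)(c_i-c_j)$ plus an integral of $\nabla^2w$ along $[c_i,c_j]$ with bounded coefficients. Moreover, $\nabla^2w$ is a linear function of $\nabla\operatorname{sym}\nabla w$. So, for a radial mollifier $\psi$ of radius $1$,

$$-\rho_e\cdot(Bu[w*\psi])_e=\int\Sigma_e:\operatorname{sym}\nabla w,$$

where $\Sigma_e$ is smooth, symmetric, supported near $c_e$, and of size $\lesssim|\rho_e|$. Taking $w(z)=Az$ with $A$ symmetric gives $\int\Sigma_e:A=\rho_e\cdot A(\bar a_e-\bar b_e)$. This proves the estimate with $\Sigma=\sum_e\Sigma_e$ in place of $\operatorname{cof}\nabla^2\varphi$.

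Since $\rho$ is a self-stress, $\Sigma$ is divergence-free on $\mathbb R^2$. Hence $\Sigma=\operatorname{cof}\nabla^2\varphi$ for some $\varphi$. Outside a rectangle containing the support of $\Sigma$, the function $\varphi$ is affine. Subtract this affine function. ∎

## IV. Stability

### A. The Reference Placement

Let $\Pi$ be the orthogonal projection onto the self-stresses. From now on,

$$\rho=Bu^1+\sigma Fg=\sigma\Pi Fg .$$

By Proposition III.1, the linear maps $g\mapsto\rho$ and $g\mapsto\theta^1$ have norm $\lesssim\sigma$. Therefore

$$\gamma_e:=|\theta_i^1|+|\theta_j^1|+|\rho_e|+\sigma|g_e|$$

has Gaussian tails at scale $\sigma$. Taylor expansion shows that $r^1=R(Y^1)$ satisfies $|r_e^1-\rho_e|\lesssim\min(\gamma_e,\gamma_e^2)$.

For a placement $Y$ in any dimension, define

$$W_k=O_k(O_k^1)^\top,\qquad D_e=R_e(Y)-W_ir_e^1 .$$

Since $W_i$ is an isometry,

$$\mathcal E(Y)=\mathcal E(Y^1)+\|D\|^2+2\sum_e\langle D_e,W_ir_e^1\rangle. \tag{8}$$

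For any constant $m\times2$ matrix $\bar W$, let $V=W-\bar W$ and $U=(t-\bar Wt^1,V)$. Direct substitution gives

$$D=BU+NV,\qquad(NV)_e=V_i(O_i^1a_e-r_e^1-\bar a_e)-V_j(O_j^1b_e-\bar b_e). \tag{9}$$

In particular, $|(NV)_e|\lesssim\gamma_e(|V_i|+|V_j|)$.

Apply (3) to $U$ with $\bar W=W_k$, and sum over $k$. Since $|\nabla W|$ is bounded, we get $\|\nabla W\|^2\lesssim\|D\|^2+\|\gamma\|_4^2\|\nabla W\|$. Thus

$$\|\nabla W\|^2\lesssim\|D\|^2+\|\gamma\|_4^4. \tag{10}$$

### B. The Main Inequality

**Proposition IV.1.** *Under the hypotheses of Theorem II.4, there is a random variable $Z\ge0$ with $\mathbb EZ\lesssim\sigma^4M$ such that every placement, in every dimension, satisfies*

$$\mathcal E(Y)\ge\mathcal E(Y^1)+c\big(\|D\|^2+\|\nabla W\|^2\big)-Z. \tag{11}$$

*Proof.* Let $\varepsilon$ be a small constant, and suppose $\sigma\le\varepsilon$. Apply Proposition III.2 with $s=\lceil\varepsilon/\sigma\rceil$. Fix a box $Q=Q_b$, and put

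$$I_b=\sum_e\langle D_e,W_i\rho_{b,e}\rangle,\qquad X=\|D\|_{Q^+}^2+\|\nabla W\|_{Q^+}^2 .$$

We claim that there is a random variable $Z_b$, not depending on $Y$, with

$$|I_b|\lesssim\varepsilon X+Z_b/\varepsilon,\qquad\mathbb EZ_b\lesssim\sigma^2. \tag{12}$$

*Step 1: Two easy cases.* The function $\|\rho_b\|_4+\|\gamma\|_{4,Q^+}$ of $g$ has mean $\lesssim\sigma\sqrt s$ and Lipschitz constant $\lesssim\sigma$. Hence, with probability at least $1-e^{-s}$,

$$\|\rho_b\|_4+\|\gamma\|_{4,Q^+}\lesssim\sigma\sqrt s. \tag{13}$$

If (13) fails, use $|I_b|\le\varepsilon X+\|\rho_b\|^2/\varepsilon$. This case contributes at most $C\sigma^2s^2e^{-s/2}\lesssim\sigma^2$ to $\mathbb EZ_b$. If (13) holds and $X\ge1$, then $|I_b|\le\|\rho_b\|\sqrt X\lesssim\varepsilon X$. So assume that (13) holds and $X\le1$.

*Step 2: Removing the linear terms.* Let $\bar W$ be the mean of $W$ on $Q$. The norms in this step and the next are over enlargements of $Q$. Proposition III.1 and (9) give

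$$\|V\|_4\lesssim\sqrt{sX},\qquad\|BU\|\lesssim\sqrt X .$$

Put $P_k=\bar W^\top V_k$, which has mean zero on $Q$. From $W_k^\top W_k=I$ we obtain

$$\operatorname{sym}P_k=A_0-\tfrac12V_k^\top V_k,$$

where $A_0$ is the mean of $\frac12V^\top V$. Applying Proposition III.1 to the field $\bar W^\top U$ gives $\|P\|\lesssim\sqrt X+sX$.

The self-stress $\rho_b$ is orthogonal to $Bu$ for all motions $u$. It is also orthogonal to $B(0,A_0)=-B(A_0c,0)$. Writing $W_i=\bar W+V_i$ and using (9), we get

$$I_b=-\tfrac12\langle\rho_b,B(0,V^\top V)\rangle+\langle\rho_b,NP\rangle+\sum_e\langle D_e,V_i\rho_{b,e}\rangle .$$

By Hölder's inequality, the second term is $\lesssim\sigma^2s\|P\|\lesssim\sigma\sqrt X+\varepsilon X$. The third is $\lesssim\sigma sX\lesssim\varepsilon X$.

*Step 3: The quadratic term.* Let $\varphi$ be the Airy function of $\rho_b$, and let $\tilde A=\nabla\tilde U^\top\nabla\tilde U$. By Proposition III.3 and (5), replacing $\langle\rho_b,B(0,V^\top V)\rangle$ with $\int\operatorname{cof}\nabla^2\varphi:\tilde A$ causes an error of at most

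$$C\|\rho_b\|_4(\|V\|_4+\|BU\|)\|BU\|\lesssim\varepsilon X .$$

The Morrey and Sobolev inequalities give $|\varphi(x)-\varphi(y)|\lesssim(s|x-y|)^{1/2}\|\rho_b\|$. So this increment is Gaussian with standard deviation $\lesssim\sigma(s|x-y|)^{1/2}$. By Kolmogorov's continuity criterion,

$$H=\sup_{x\ne y}\frac{|\varphi(x)-\varphi(y)|}{(|x-y|/s)^{1/4}}$$

satisfies $\mathbb EH^p\le C_p\varepsilon^p$ for every $p$.

Let $\mu=\min(1,(\varepsilon/H)^4)$. Shrink the domain of $\varphi$ by the factor $1-\mu/2$ about the center of its rectangle. Then mollify at a small constant multiple of the scale $\mu s$. The result $\varphi_*$ is supported in the same rectangle, and

$$\|\varphi-\varphi_*\|_\infty\lesssim H\mu^{1/4}\le\varepsilon,\qquad\|\nabla^2\varphi_*\|_{L^2}\lesssim\frac H{\mu^2s}.$$

In particular, $\mathbb E\|\nabla^2\varphi_*\|_{L^2}^2\lesssim\sigma^2$.

By (7) and (5), the contribution of $\varphi-\varphi_*$ to the integral is $\lesssim\varepsilon X$. In the contribution of $\varphi_*$, we may replace $\tilde A$ by

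$$(\bar W+\nabla\tilde U)^\top(\bar W+\nabla\tilde U)-I,$$

because the difference is a constant plus a symmetric gradient. By (5), $\bar W+\nabla\tilde U$ differs from the isometry $W_k$ near $c_k$ by at most the local size of $BU$. The displayed matrix therefore has $L^2$ norm $\lesssim\sqrt X+X\lesssim\sqrt X$. Altogether,

$$|I_b|\lesssim\varepsilon X+\big(\sigma+\|\nabla^2\varphi_*\|_{L^2}\big)\sqrt X,$$

which proves (12).

*Step 4: Summation.* There are $\lesssim\sigma^2M/\varepsilon^2$ boxes. The rest of $r^1$ is $r''=\rho'+r^1-\rho$. By Proposition III.2,

$$\mathbb E\|r''\|^2\lesssim\sigma^2M/s^2+\sigma^4M\lesssim\sigma^4M/\varepsilon^2 .$$

The sum in (8) is thus at most

$$C\varepsilon\big(\|D\|^2+\|\nabla W\|^2\big)+C\varepsilon^{-1}\Big(\|r''\|^2+\sum_bZ_b\Big)$$

in absolute value. Use (10) and fix $\varepsilon$ small enough. ∎

*Proof of Theorem II.4.* Since $\mathrm{OPT}\le\mathcal E(Y^1)$, inequality (11) gives $\mathrm{OPT}-\mathrm{SDP}\le Z$. It also gives $\|\nabla W\|^2\lesssim Z$ for every optimal placement. Now

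$$|G_{ij}-G^1_{ij}|=|W_i^\top W_j-I|\le|W_i-W_j| .$$

By Poincaré's inequality on boxes of size $s$, the average of $|W_i-W_j|^2$ over pairs at distance at most $s$ is $\lesssim s^2Z/M$. ∎

## V. Buckling

We prove Theorem II.5 by finding many compressed regions in a planar minimizer and lifting them into a third dimension.

### A. Compressed Tiles

Fix $f\in C_c^\infty((0,1)^2)$ with $|\nabla f|\le1$ and $\det\nabla^2f\not\equiv0$. Consider disjoint *tiles* $T_p=z_p+[0,s)^2$ in $\Omega$, with $s$ larger than a suitable constant $s_0$. Define

$$A_p(z)=(\nabla f\otimes\nabla f)\Big(\frac{z-z_p}s\Big),\qquad(\tau_p)_e=\frac1sA_p(c_e)(\bar a_e-\bar b_e),\qquad\xi_p=\frac{\langle\rho,\tau_p\rangle}\sigma .$$

The vectors $\tau_p$ have disjoint supports and bounded norms.

**Proposition V.1.** *The covariance of $\xi$ lies between $cI$ and $CI$.*

*Proof.* Given coefficients $x=(x_p)$, let $\tau=\sum x_p\tau_p$ and $A=s^{-1}\sum x_pA_p$. The standard deviation of $x\cdot\xi$ is $\|F^\top\Pi\tau\|\lesssim|x|$.

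For the lower bound, write $\Pi\tau=\tau-Bu$ with $u$ a motion. The field $u'=(0,A(c_k))-u$ satisfies $\|Bu'\|\le\|\Pi\tau\|+C|x|/s$. By (5),

$$\|\operatorname{sym}\nabla\tilde u'-A\|_{L^2(\Omega)}\lesssim\|\Pi\tau\|+|x|/s .$$

Let $\varphi_0=\det\nabla^2f$. The matrix field $s^{-1}\sum_px_p(\operatorname{cof}\nabla^2\varphi_0)((z-z_p)/s)$ has norm $\lesssim|x|$ and annihilates symmetric gradients. By (7), its pairing with $A$ is $-2|x|^2\int\varphi_0^2$. Hence $\|\Pi\tau\|\gtrsim|x|$ if $s_0$ is large.

Expand $A(z)=\sum_\nu f_\nu(z)A^\nu$ in an orthonormal basis of symmetric matrices. Using Assumption II.3, form the pointwise combinations $g^*=\sum f_\nu g^{A^\nu}$ and $u^*=\sum f_\nu u^{A^\nu}$. Since $F$ and $B$ are local,

$$\|g^*\|\lesssim|x|,\qquad\|Fg^*-\tau-Bu^*\|\lesssim|x|/s .$$

Therefore $\|F^\top\Pi\tau\|\ge\langle\Pi\tau,Fg^*\rangle/\|g^*\|\gtrsim|x|$. ∎

Tiles of constant size give $\mathbb E\|\rho\|^2\gtrsim\sigma^2M$. Together with (11), this proves $\mathbb E\,\mathrm{OPT}\asymp\sigma^2M$.

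**Proposition V.2.** *Let $Y$ be a planar placement, and put*

$$\beta_e=|O_ia_e-\bar a_e|+|O_jb_e-\bar b_e|+|R_e(Y)| .$$

*For each $C_0$ there is $\Theta>0$ with the following property. If $\|\beta\|_{T_p}\le C_0$ and $s\langle R(Y),\tau_p\rangle\ge\Theta$, then moving some patches into $\mathbb R^3$ lowers $\mathcal E$ by at least $s^{-2}$. Only links in $T_p$ are affected.*

*Proof.* Let $h(z)=f((z-z_p)/s)$ and $w_k=\nabla h(c_k)$. Put

$$t_k'=\begin{pmatrix}t_k\\h(c_k)\end{pmatrix},\qquad O_k'=\begin{pmatrix}(I-w_kw_k^\top)^{1/2}\\w_k^\top\end{pmatrix}O_k .$$

This is a placement. On an affected link, the third component of the residual is $O(s^{-2}+\beta_e/s)$. The first two components change by $-(\tau_p)_e/(2s)+O(s^{-3}+\beta_es^{-2})$. There are $O(s^2)$ affected links, so the cost changes by at most

$$s^{-2}\big(-s\langle R(Y),\tau_p\rangle+C(1+C_0^2)\big).\qquad∎$$

### B. Proof of Theorem II.5

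Take $s=\lceil1/\sigma\rceil$. At this scale the nonlinear part of the residual matters as much as the linear part, and it might cancel the compression predicted by $\xi$. We show that it has too few degrees of freedom to do so on many tiles at once.

Choose a planar minimizer $Y$ measurably in $g$, and put $r=R(Y)$. We will fix, in this order, a large $K$, a small $\varepsilon$, a large square number $n$, and finally $\sigma_0$. The symbols $O$ and $o$ refer to $\sigma\to0$ with $K,\varepsilon,n$ fixed, uniformly in $L$. Constants in $\lesssim$ do not depend on $K,\varepsilon,n$.

A *block* $Q$ is a square of side $\ell=3s\sqrt n$ whose central square is divided into $n$ tiles. If $\sigma L$ is large enough, $\Omega$ contains $\asymp\sigma^2M/n$ disjoint blocks. Call a block *good* if

$$\|D\|_{Q^+}^2+\|\nabla W\|_{Q^+}^2+\|\gamma\|_{4,Q^+}^4+\sigma^2|\xi|^2\le K\sigma^2n,$$

$$\|\gamma\|_{\infty,Q^+}\le\sqrt\sigma,\qquad\max_p\|\gamma\|_{T_p}\le C .$$

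Here $\xi\in\mathbb R^n$ refers to the tiles of $Q$, and $C=C(\Delta)$ is large. By (11), Markov's inequality and Gaussian concentration, the expected fraction of blocks that are not good is $\lesssim1/K+o(1)$.

*Step 1: A good block is nearly undeformed.* By Proposition III.1, the matrices $W_k\in\mathbb O(2)$ on $Q^+$ lie within $O(\sqrt\sigma)$ of each other. After a global isometry of the plane, we can write

$$W_k=e^{\omega_kJ},\qquad t_k=t_k^1+y_k\qquad\text{on }Q^+,$$

where $\|\omega\|_\infty=o(1)$, and $\omega$ and $y$ have mean zero on $Q$. Let $v=(y,\omega J)$. By (9) with $\bar W=I$,

$$D_e=(Bv)_e+o(1)(|\omega_i|+|\omega_j|).$$

The last two estimates of Proposition III.1 absorb the error term. Using also (3) and $r_e=D_e+W_ir^1_e$, we get

$$\|Bv\|_{Q^+}+\|\omega\|_{Q^+}+\|\nabla y\|_Q+\|r-\rho\|_Q\lesssim\sigma\sqrt{Kn}. \tag{14}$$

Put $\zeta_p=\langle r,\tau_p\rangle/\sigma$. Then $|\zeta-\xi|^2\lesssim Kn$.

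For small $\sigma$, we also have $\|\beta\|_{T_p}\le C_0$ with $C_0$ depending only on $\Delta$. Let $\Theta$ be the corresponding constant of Proposition V.2. That proposition then applies to every tile with $\zeta_p\ge\Theta$.

*Step 2: Comparing two noise samples.* Let $g_\parallel$ be the projection of $g$ onto the span of the $n$ vectors $F^\top\Pi\tau_p$, and let $g_\perp=g-g_\parallel$. By Proposition V.1, $g_\parallel$ and $\xi$ determine each other and have comparable norms. They are independent of $g_\perp$, which we now fix.

Take two values of $\xi$ for which $Q$ is good, and let $\mathrm d$ denote the difference of corresponding quantities. Then $\|\mathrm dg\|=O(1)$. By linearity and (14), the differences $\mathrm d\theta^1$, $\mathrm d\omega$ and $\mathrm dr$ have norm $O(\sigma)$ on the block.

The residual is linear in $t$. It is a $C^2$ function of the angles $\theta^1+\omega$ and of $\sigma g$, and these are uniformly $o(1)$ on the block. The mean value theorem gives

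$$\|\mathrm dr-\mathrm d\rho-B\,\mathrm dv\|_Q=o(\sigma). \tag{15}$$

Let $u=(h,\theta J)$ be a motion supported well inside $Q$. Since $Y$ is a critical point,

$$\langle r,Bu\rangle=-\sum_er_e\cdot\big(\theta_iJ(O_ia_e-\bar a_e)-\theta_jJ(O_jb_e-\bar b_e)\big).$$

The factors $r_e$, $O_ia_e-\bar a_e$ and $O_jb_e-\bar b_e$ are uniformly $o(1)$, and their differences have norm $O(\sigma)$. Hence $|\langle\mathrm dr,Bu\rangle|\le o(\sigma)\|\theta\|$. Since $\mathrm d\rho$ is a self-stress, (15) yields

$$|\langle B\,\mathrm dv,Bu\rangle|\le o(\sigma)\big(\|Bu\|+\|\theta\|\big).$$

Take $u=\chi\,\mathrm dv$. Here $0\le\chi\le1$ equals $1$ on the tiles, vanishes near the boundary of $Q$, and has Lipschitz constant $\lesssim1/\ell$. By (6) and (14),

$$\sum_p\|B\,\mathrm dv\|_{T_p}^2\lesssim\sigma\sqrt{Kn}\ \frac{\|\mathrm dy\|_Q}\ell+o(\sigma^2). \tag{16}$$

*Step 3: Finitely many classes.* Divide $Q$ into $\asymp\varepsilon^{-2}$ boxes of size $\varepsilon\ell$. By (14) and Poincaré's inequality, the mean of $y$ on each box is $\lesssim\sigma\sqrt{Kn}/\varepsilon$. Classify the good values of $\xi$ by these means, rounded to multiples of $\varepsilon\sigma\sqrt{Kn}$. The number of classes is at most some $N(\varepsilon)$, which does not depend on $n$ or $\sigma$.

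Within a class, Poincaré's inequality gives $\|\mathrm dy\|_Q\lesssim\varepsilon\ell\sigma\sqrt{Kn}$. By (15) and (16), it follows that $|\mathrm d(\zeta-\xi)|^2\lesssim\varepsilon Kn$ for small $\sigma$. Each class therefore has a fixed vector $\mu\in\mathbb R^n$ such that all its members satisfy

$$|\mu|^2\le C_1Kn,\qquad|\zeta-\xi-\mu|^2\le C_1\varepsilon Kn. \tag{17}$$

*Step 4: Some tile is compressed.* By Proposition V.1, $\xi$ has the law of $c\xi'+\xi''$. Here $\xi'$ is standard Gaussian, and $\xi''$ is an independent Gaussian vector of bounded covariance. With probability at least $1-e^{-n}$, we have $|\xi''|^2\lesssim n$. In that case at least $n/2$ coordinates of $\mu+\xi''$ exceed $-C\sqrt K$.

Given $\xi''$, each of these coordinates satisfies $\xi_p+\mu_p\ge\Theta+1$ independently, with probability at least some $\pi_0(K)>0$. By Chernoff's bound, at least $\pi_0n/4$ coordinates do so, outside an event of total probability at most $2e^{-\pi_0n/16}$.

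Choose $\varepsilon$ so that $C_1\varepsilon K<\pi_0/4$. Then (17) forces $\zeta_p\ge\Theta$ for at least one of these coordinates. A union bound over the classes gives

$$\mathbb P\big(Q\text{ is good and }\max_p\zeta_p<\Theta\ \big|\ g_\perp\big)\le2N(\varepsilon)e^{-\pi_0n/16}.$$

Choose $n$ so that this is at most $1/K$, and then choose $\sigma_0$.

The expected fraction of blocks in which Proposition V.2 applies to no tile is now $\lesssim1/K$. For $K$ large in terms of $\delta$, it applies in at least half of the blocks with probability at least $1-\delta$. Modifications in different blocks affect disjoint sets of links, so their gains add. Hence

$$\mathrm{OPT}-\mathrm{SDP}\gtrsim s^{-2}\sigma^2M/n\gtrsim\sigma^4M/n.\qquad∎$$

## VI. Deterministic Noise

### A. Proof of Theorem II.6

We choose the distortion so that a corrugated tube is asymptotically optimal. Put $A_x=O_xP_x$. The distorted problem is to minimize (4), with $A_x$ in place of $O_x$, subject to $A_x^\top A_x=P_x^2$. We denote this cost by $\mathcal E$, and the columns of $A_x$ by $u_x$ and $v_x$.

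For a frequency $k$, let $d_a=e^{\mathrm ik_a}-1$ and $\Lambda=|d_1|^2+|d_2|^2$. For $\delta\ge0$ and $k\ne0$, a direct computation gives

$$\min_u\Big\{\frac{|d_2u-d_1v|^2}{\Lambda+\delta}+\Lambda(|u|^2+|v|^2)\Big\}=a_\delta(k)|v|^2,\qquad a_\delta=\Lambda+\frac{\Lambda|d_1|^2}{\Lambda^2+\delta\Lambda+|d_2|^2}. \tag{18}$$

For $\delta=0$, the expression in braces is the symbol of (4) after minimizing over $t$. In that case

$$a_0=\frac{\Lambda^2(1+\Lambda)}{\Lambda^2+|d_2|^2},\qquad\text{attained at }u=\frac{\bar d_2d_1v}{\Lambda^2+|d_2|^2}. \tag{19}$$

Set $a_\delta(0)=0$. For $\delta>0$ the function $a_\delta$ is continuous, and $a_\delta\uparrow a_0$ as $\delta\downarrow0$.

Take an even integer $\lambda$, and let $q=2\pi/\lambda$. For $\beta>0$, consider the potential $\phi_x=2\beta q^2\cos(qx_1)$. It couples the frequencies $k_n=k+nqe_1$, $n\in\mathbb Z/\lambda$. Let $H_\delta(k)$ be the cyclic tridiagonal matrix with diagonal entries $a_\delta(k_n)$ and off-diagonal entries $\beta q^2$. Let $e_\delta(k)$ be its least eigenvalue, and put $e_\delta^*=\min_ke_\delta(k)$. By monotone convergence on a compact set, $e_0^*$ is attained and $e_\delta^*\to e_0^*$.

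**Proposition VI.1.** *For every $\eta'>0$, we can choose $\beta$ and $\lambda$ with the following properties. We have $e_0^*<e_0(0)$, and $e_0^*$ is attained at some $k$ whose second coordinate is nonzero. A corresponding eigenvector $(\hat v_n)$, with $\hat u_n$ given by (19), satisfies*

$$\hat v_0=1,\qquad\sum_{n\ne0}|\hat v_n|+\sum_n|\hat u_n|\le\eta' .$$

The proof is given in Section VIII. Form the complex waves

$$v_x^*=\sum_n\hat v_ne^{\mathrm ik_n\cdot x},\qquad u_x^*=\sum_n\hat u_ne^{\mathrm ik_n\cdot x},$$

and the corresponding minimizing wave $t_x^*$. In $\mathbb R\times\mathbb C$, take positions $(x_1,t_x^*)$ and matrices $A_x^*$ with columns $(1,u_x^*)$ and $(0,v_x^*)$. Define

$$P_x=(A_x^{*\top}A_x^*)^{1/2}.$$

This matrix depends only on $x_1\bmod\lambda$, and $|P_x-I|\le\eta$ if $\eta'$ is small. The configuration just constructed is feasible, and it satisfies

$$\mathcal E+\sum_x(\phi_x-e_0^*)|v_x|^2=O(L). \tag{20}$$

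The constraints prescribe each $|v_x|^2$. So the left side of (20) is at most $O(L)$ for every minimizer.

Fix a minimizer, and put $f_a(x)=t_{x+e_a}-t_x-A_xe_a$. Then $\|f\|^2=O(M)$, and $A+f$ has zero discrete curl. Multiply $A$ and $f$ by a cutoff that vanishes near the boundary and rises to $1$ over a distance $\sqrt L$. Regard the products as functions on a discrete torus whose side is the least multiple of $\lambda$ that is at least $L$.

The curl $\omega$ of their sum satisfies $\|\omega\|^2=o(M)$. The cutoff raises $\|f\|^2+\sum|A_{x+e_a}-A_x|^2$ by at most $o(M)$. By the Cauchy–Schwarz inequality, the Fourier coefficients satisfy

$$\frac{|d_2\hat u-d_1\hat v|^2}{\Lambda+\delta}\le|\hat f|^2+\frac{|\hat\omega|^2}\delta .$$

The mean $\bar v$ of $v$ belongs to the block $H_\delta(0)$. Thus (18) gives, for each fixed $\delta>0$,

$$\mathcal E+\sum_x(\phi_x-e_\delta^*)|v_x|^2\ge(e_\delta(0)-e_\delta^*)M|\bar v|^2-o(M).$$

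Compare this with (20). Letting $L\to\infty$ and then $\delta\to0$ shows that $\bar v\to0$. Since $|O_xe_2-v_x|\le\eta$, we conclude that

$$\frac1{M^2}\sum_{x,y}e_2^\top G_{xy}e_2=\Big|\frac1M\sum_xO_xe_2\Big|^2\le\eta^2+o(1).\qquad∎$$

### B. Proof of Theorem II.7

Comparison with the true placement gives $\|BY\|\lesssim\eta L$ for a minimizer $Y$. Let $y:\Omega\to\mathbb C^m$ be its interpolant. Let $o(z)$ be the vector $o_k$ of a patch in the cell of $z$. By (5),

$$\|\bar\partial y\|_{L^2(\Omega)}+\|\partial y-o\|_{L^2(\Omega)}\lesssim\eta L .$$

Let $w$ be the Cauchy transform of $\mathbf 1_\Omega\bar\partial y$. Then $f=\partial(y-w)$ is holomorphic inside $\Omega$. The Beurling transform is an isometry of $L^2$, so $\|f-o\|_{L^2(\Omega)}\lesssim\eta L$. Since $|o|=1$,

$$\int_\Omega\big||f|^2-1\big|\lesssim\eta L^2 .$$

Let $\ell_1,\dots,\ell_4$ be the distances to the four sides of $\Omega$, and put $\varphi=(\sum_a\ell_a^{-2})^{-1}$. This function is comparable to $\operatorname{dist}(\cdot,\partial\Omega)^2$ and has bounded second derivatives. Since $\partial\bar\partial|f|^2=|f'|^2$, Green's formula gives

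$$\int\varphi|f'|^2=\int(|f|^2-1)\,\partial\bar\partial\varphi\lesssim\eta L^2 .$$

To justify the resulting bound, apply the formula on smaller concentric squares and use Fatou's lemma.

The weighted Poincaré inequality [16] states that

$$\min_{f_0}\int_\Omega|f-f_0|^2\le C\int_\Omega\operatorname{dist}(z,\partial\Omega)^2|\nabla f|^2,$$

where $C$ is independent of $L$ by scaling. Hence $\sum_k|o_k-f_0|^2\lesssim\eta M$ for some constant vector $f_0$. The theorem follows from $|\langle o_i,o_j\rangle-1|\le|o_i-o_j|$. ∎

## VII. Conclusion

On large regular planar networks with small nondegenerate Gaussian noise, the registration relaxation is typically not tight. Its relative gap nevertheless has order $\sigma^2$, and its local geometry agrees with least squares to first order, at every size. Its global geometry is less robust. A small periodic distortion can destroy it, whereas the Hermitian relaxation is stable under all small distortions.

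We have not determined whether independent noise alone causes collapse when $\sigma^4M$ is large. Networks with anchors and networks in three dimensions are also not covered by our theorems.

## VIII. Supplementary

### Proof of Proposition VI.1

Let $\beta=(1+\varepsilon)/\sqrt2$ with $\varepsilon$ small, and let $\lambda\to\infty$. Write $k=q\kappa$. By relabeling, assume that $|\kappa_1|\le\frac12$, $|\kappa_2|\le\lambda/2$ and $|n|\le\lambda/2$. Put

$$p_n=\kappa+ne_1,\qquad\mu_n=a_0(k_n)/q^2 .$$

By (19), $\mu_n\ge c|p_n|^2$. If $\kappa$ converges and the limit of $p_n$ is nonzero, then $\mu_n\to|p_n|^4/\kappa_2^2$. This limit is $+\infty$ when $\kappa_2\to0$.

*A negative eigenvalue.* Take $\kappa=(0,s)$ with $0<s^2<\varepsilon$. Test $H_0/q^2$ on the vector with entries $1$ at $n=0$, $-\beta/\mu_1$ at $n=\pm1$, and $0$ elsewhere. The quadratic form tends to

$$s^2-\frac{2\beta^2s^2}{(1+s^2)^2}<0 .$$

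Therefore $\limsup e_0^*/q^2<0$.

*A necessary condition.* Suppose that $H_0(k)/q^2$ has an eigenvalue $-E<0$. Consider the cyclic tridiagonal matrix with zero diagonal and off-diagonal entries $\beta\big((\mu_n+E)(\mu_{n+1}+E)\big)^{-1/2}$. It has the eigenvalue $-1$. Since $\lambda$ is even, it also has the eigenvalue $+1$. Taking the trace of its square gives

$$1\le\beta^2\sum_n\frac1{(\mu_n+E)(\mu_{n+1}+E)}. \tag{21}$$

Suppose that $E$ stays bounded away from $0$. By dominated convergence, the sum tends to $0$ if $\kappa_2\to0$ or $|\kappa_2|\to\infty$. This has two consequences. First, $\liminf e_0(0)/q^2\ge0$, so $e_0^*<e_0(0)$ for large $\lambda$. Second, along a subsequence, the minimizing $\kappa$ converges to a point with $\kappa_2\ne0$.

At this limit point, let $\theta_n$ be the angle between $p_n$ and $p_{n+1}$. Then $\sum_n\theta_n=\pi$ and $\sin\theta_n=|\kappa_2|/(|p_n||p_{n+1}|)$. So (21) gives

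$$S(\kappa):=\sum_{n\in\mathbb Z}\sin^4\theta_n\ge\frac2{(1+\varepsilon)^2}. \tag{22}$$

*Locating the minimizer.* We claim that $S(\kappa)<2$ whenever $\kappa_2\ne0$. For positive angles with $a+b\le\pi/2$, we have $\sin^2a+\sin^2b\le\sin^2(a+b)$. Merging two such angles therefore strictly increases the sum of fourth powers. Merge the tail of the sequence, and then repeatedly merge the two smallest angles until three remain.

These three are the angles of a triangle. Let $x,y,z$ be their squared cosines, and let $P$ be the product of their cosines. The identity $x+y+z=1-2P$ gives

$$(1-x)^2+(1-y)^2+(1-z)^2=2+4xyz-2(xy+yz+zx)\le2 .$$

This proves the claim.

The function $S$ is continuous for $\kappa_2\ne0$. It tends to $0$ as $|\kappa_2|\to\infty$, and as $\kappa$ tends to a point $(\kappa_1,0)$ with $\kappa_1\ne0$. Near the origin,

$$S(\kappa)=2\kappa_2^4/|\kappa|^4+o(1).$$

Hence (22) forces both $|\kappa|$ and $|\kappa_1/\kappa_2|$ to be as small as we wish, once $\varepsilon$ is small. The same then holds for the minimizer at a large $\lambda$ in the subsequence.

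*The eigenvector.* Normalize so that $\max_n|\hat v_n|=1$. Since the eigenvalue is negative, the eigenvalue equation gives $|\hat v_n|\le2\beta/\mu_n$. Therefore

$$\limsup_{\lambda\to\infty}\sum_{n\ne0}|\hat v_n|\le C\kappa_2^2 .$$

In particular, the maximum is attained at $n=0$, and we may take $\hat v_0=1$. By (19),

$$|\hat u_0|\le C\Big|\frac{\kappa_1}{\kappa_2}\Big|,\qquad|\hat u_n|\le\frac{2\beta q^2|d_1||d_2|}{\Lambda^2}\le\frac{C|\kappa_2|}{|n|^3}\quad(n\ne0).$$

Taking $\varepsilon$ small and then $\lambda$ large completes the proof. ∎
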